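# Multi-Covering With Two Submodular Prices and Minimum-Cost Submodular Flow With a Near-Cubic Number of Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Porumbel solved **Prize-Collecting Multi-Covering** with one submodular pricing function and asked how to handle several. With two functions, the problem is dual to weighted polymatroid intersection, a special case of **Minimum-Cost Submodular Flow**. We give a deterministic strongly polynomial algorithm for this flow problem that makes $\mathcal O(n^3\log^2(n+m))$ evaluations of the submodular function, where $n$ is the number of nodes and $m$ the number of arcs. The instance is assumed feasible, with finite capacities and a function that is finite on all subsets. The best earlier strongly polynomial count known to us is about $n^5$. For integer costs of absolute value at most $d_{\max}$, we find an optimal dual solution with $\mathcal O(n^2\log((n+m)d_{\max}))$ evaluations, whatever the capacities and function values. Thus two-price multi-covering of $n$ items takes $\mathcal O(n^3\log^2 n)$ evaluations for arbitrary demands, and $\mathcal O(n^2\log n)$ for polynomially bounded integer demands. The work outside the oracle is polynomial, but we do not optimize it.

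## 1 Introduction

A set function $f$ is submodular when $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$ for all $S$ and $T$. Such a function is usually given by an evaluation oracle, and algorithms for Submodular Function Minimization (SFM) are compared by the number of evaluations they make. Porumbel [19] studied multi-covering with bundles priced by one submodular function, where uncovered copies incur penalties. He solved it in the time of a single run of the Fleischer–Iwata SFM algorithm, with $\mathcal O(n^7)$ evaluations for any demands. He left the model with several pricing functions for later research [19, §4.3.1].

With three prices, finding an optimal integer cover is NP-hard (Section 4.3). With two prices, the problem is the dual of Edmonds' weighted polymatroid intersection [2], which belongs to the submodular flow model of Edmonds and Giles [3]. Strongly polynomial algorithms for that model exist, but they are much more expensive than SFM. The fastest combinatorial ones that we know take $\mathcal O(n^6\log n)$ exchange capacity computations, each of which is an SFM [6, 9]. Combining the classical cost reductions [5, 6] with Jiang's cutting-plane algorithm [11] gives about $n^5$ evaluations.

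The difficulty is that both the prices and the demands can spread over many orders of magnitude. We treat the two separately.

- **Prices.** For integer costs, a single cutting-plane run deals with all orders of magnitude of the function. Every cut either shrinks the search region or yields a certificate from which we extract a new equation for the optimum. The run is never restarted (Theorem 1).
- **Demands.** For arbitrary costs, we locate directly a scale at which the optimum separates nodes that we have not yet separated. This happens fewer than $n$ times, whatever the number of arcs (Theorem 2).

Together they give an optimal potential and an optimal flow with $\mathcal O(n^3\log^2(n+m))$ evaluations, for feasible instances with finite data (Theorems 2 and 3). For polynomially bounded integer demands, our count for two prices is the same as our count for one SFM. For unrestricted demands we do not reach that goal: a factor $n\log n$ remains.

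Section 2 presents the models, Section 3 the algorithm and its analysis, and Section 4 earlier work.

## 2 Problem Formal Model

We write $z(S)=\sum_{v\in S}z_v$, $\mathbf 1_S$ for the indicator vector of $S$, and $\operatorname{rng}(p)=\max_v p_v-\min_v p_v$. For a submodular $f:2^V\to\mathbb R$ with $f(\emptyset)=0$, the base polyhedron and the Lovász extension are

$$B(f)=\{z: z(S)\le f(S)\ \ \forall S,\ \ z(V)=f(V)\},\qquad \hat f(p)=\max_{z\in B(f)}z^\top p .$$

The *greedy vector* of an order $v_1,\dots,v_n$ has entries $g_{v_i}=f(\{v_1,\dots,v_i\})-f(\{v_1,\dots,v_{i-1}\})$. It belongs to $B(f)$, and it attains $\hat f(p)$ whenever $p$ is non-increasing along the order [2].

### 2.1 Multi-Covering With Two Prices

Let $E$ be a set of items with demands $w\ge0$, and let $f_1,f_2$ be submodular with $f_j(\emptyset)=0$. As in [19, §2.2], $f_j(S)$ is the price of bundle $S$ minus the penalties saved by covering it. Up to a constant, the primal and dual programs are

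$$\min\Big\{\sum_{j=1}^2\sum_{S\subseteq E}f_j(S)\pi^j_S:\ \sum_{j=1}^2\sum_{S\ni e}\pi^j_S\le w_e\ \ \forall e,\quad \pi\ge0\Big\},\tag{2.1a}$$

$$\max\{w^\top z:\ z(S)\le f_j(S)\ \ \forall S,j,\quad z\le0\}.\tag{2.1b}$$

**Example 2.1.** A customer needs $w_e$ copies of each product. Two sellers offer bundles at submodular prices, and any missing copy can be bought at a list price. Program (2.1a) divides the purchase among these three sources.

The cheapest way to cover exactly a vector $y\ge0$ with price $f_j$ uses the level sets of $y$ and costs $\hat f_j(y)$ [19, §3.1]. Its multiplicities are integer if $y$ is. So (2.1a) is equivalent to

$$\min\{\hat f_1(y^1)+\hat f_2(y^2):\ y^1,y^2\ge0,\ \ y^1+y^2\le w\}.\tag{2.2}$$

### 2.2 Submodular Flows and Their Potentials

An *instance* consists of:

- a directed graph $(V,A)$ with $n\ge2$ nodes and $m$ arcs, parallel arcs being allowed;
- real bounds $b_a\le c_a$ and a real cost $d_a$ on each arc;
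- a submodular function $f:2^V\to\mathbb R$ with $f(\emptyset)=f(V)=0$.

Put $N=n+m$. A flow $\xi$ is feasible if $b\le\xi\le c$ and its vector of net inflows lies in $B(f)$. The goal is to minimize $d^\top\xi$.

For $a=(u,v)$, put $t_a(p)=p_u-p_v-d_a$ and $\kappa_a(t)=\max(b_at,c_at)$. The dual problem is to minimize

$$\varphi(p)=\hat f(p)+\sum_{a\in A}\kappa_a(t_a(p))\tag{2.3}$$

over *potentials* $p\in\mathbb R^V$. By LP duality, $\varphi$ has a minimizer exactly when a feasible flow exists, and the minimum cost is then $-\min\varphi$. We assume feasibility throughout. Since $f(V)=0$, adding a constant to $p$ does not change $\varphi$, and

$$\hat f(p)=\int_{-\infty}^{\infty}f(\{v:p_v>\theta\})\,d\theta.\tag{2.4}$$

We need three standard tools.

**Rounding.** If $d$ is integer, then

$$\varphi(p)=\int_0^1\varphi(\lfloor p+\theta\mathbf 1_V\rfloor)\,d\theta.\tag{2.5}$$

Indeed, the rounded points average to $p$. They satisfy every inequality $p_u-p_v\le k$ with $k\in\mathbb Z$ that $p$ satisfies, so they lie with $p$ in a convex region where $\varphi$ is affine. In particular, if $p$ is a minimizer, so is $\lfloor p\rfloor$.

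**Constraints as arcs.** Every $z\in B(f)$ satisfies $f(V)-f(V\setminus\{v\})\le z_v\le f(\{v\})$. Hence $\mathcal O(n)$ evaluations give a Lipschitz constant for $\varphi$ in the sup norm:

$$L=\sum_v\big(|f(\{v\})|+|f(V\setminus\{v\})|\big)+2\sum_a(|b_a|+|c_a|).$$

To impose a consistent system of constraints $p_u-p_v\le k_{uv}$, add arcs $(u,v)$ with cost $k_{uv}$ and bounds $[0,L+1]$. The minimizers of the new objective are exactly the constrained minimizers of the old one.

To see this, take any $p$. Let $p'_u$ be the minimum of $p_v+(k\text{-length of the path})$ over all simple paths of constraints from $u$ to a node $v$, including the empty path. Then $p'$ satisfies the constraints, and $\|p-p'\|_\infty$ is at most the total violation at $p$. So $p'$ is strictly better than $p$ if this violation is positive.

**Blocks.** We say that $f$ *splits over* a partition $\mathcal P$ of $V$ if $f(S)=\sum_{C\in\mathcal P}f(S\cap C)$ for all $S$. Every $f$ splits over $\{V\}$. A *block evaluation* is an evaluation of $f$ on a subset of one block $C\in\mathcal P$. A greedy vector takes $n$ block evaluations.

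For an ordered partition $\mathcal P=(C_1,\dots,C_k)$, put $U_i=C_1\cup\dots\cup C_i$ and

$$f_{\mathcal P}(S)=\sum_{i=1}^k\big[f(U_{i-1}\cup(S\cap C_i))-f(U_{i-1})\big].$$

This submodular function splits over $\mathcal P$, and each of its block evaluations takes two evaluations of $f$. Its base polyhedron is the face of $B(f)$ on which all the $U_i$ are tight. We say that $p$ *respects* $\mathcal P$ if $p_u\ge p_v$ whenever $u$ is in an earlier block than $v$. For such $p$, the greedy formula gives $\hat f_{\mathcal P}(p)=\hat f(p)$.

## 3 The Solution Method

Section 3.1 treats integer costs and Section 3.2 arbitrary costs. Section 3.3 recovers the flow and returns to multi-covering. An *operation* is an arithmetic operation or a comparison.

### 3.1 Integer Costs and Arbitrary Prices

**Theorem 1.** *Suppose that $d$ is integer, that $f$ splits over a given partition $\mathcal P$, and that some minimizer $p$ of $\varphi$ has $\operatorname{rng}(p)\le W$ for a given integer $W\ge1$. A deterministic algorithm finds an integer minimizer with $\mathcal O(n^2\log(NW))$ block evaluations and $\operatorname{poly}(N,\log W)$ operations.*

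For the analysis, fix an integer minimizer $y^*\in[0,W]^V$, which exists by (2.5). Put

$$\varepsilon=\frac1{10N^4W},\qquad \eta=\frac{\varepsilon}{600n}.$$

The algorithm maintains two sets that contain $y^*$.

- The polyhedron $P$ is defined by constraints $p_u-p_v\le k$ with integer $k$. Initially these are $p_u-p_v\le W$ for all $u,v$. Two nodes are in the same *class* if $p_u-p_v$ is constant on $P$. These equations define the affine hull $H$ of $P$. Shortest path computations give the classes and all implied constraints of this form.
- The polytope $K$ is initially $[-2W,2W]^V$. We write $\nu(K)$ for the volume of its largest inscribed ellipsoid.

One iteration proceeds as follows.

1. Compute $x\in[-2W,2W]^V$ within sup distance $\eta/2$ of the center of that ellipsoid. Choose one representative in each class. Let $y$ be the point of $H$ that agrees with $x$ on the representatives.

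2. Compute a greedy vector $g$ attaining $\hat f(y)$. Set $\xi_a=c_a$ if $t_a(y)\ge0$, and $\xi_a=b_a$ otherwise. The affine function
$$\ell(p)=g^\top p+\sum_a\xi_at_a(p)$$
satisfies $\ell\le\varphi$ and $\ell(y)=\varphi(y)$. It is unchanged when a constant is added to $p$.

3. For each representative $r$, let $h_r$ be the sum of the coefficients of $\ell$ over its class. Put $h_v=0$ at the other nodes. Then $\ell(p)=\varphi(y)+h^\top(p-x)$ for $p\in H$. If $h=0$, then $\varphi(y^*)\ge\ell(y^*)=\varphi(y)$, and we return $\lfloor y\rfloor$.

4. Otherwise put $\alpha=\|h\|_1$ and round $h/\alpha$ to a vector $\bar h$ with $\|\bar h-h/\alpha\|_1\le\eta/(3W)$. Solve the LP
$$\omega=\max_{p\in K}\bar h^\top(x-p).$$

5. If $\omega\ge100n\eta$, the iteration is *wide*: add the cut $\bar h^\top(p-x)\le3\eta$ to $K$. Otherwise it is *thin*: add constraints to $P$ as in Lemma 3.

The entries of $x$ and $\bar h$ are chosen with $\mathcal O(\log(NW))$ bits. By Steps 3 and 4,

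$$\Big|\bar h^\top(p-x)-\frac{\ell(p)-\varphi(y)}{\alpha}\Big|\le\eta\qquad\forall p\in H\cap[0,W]^V.\tag{3.1}$$

Since $H$ only shrinks, (3.1) remains valid in later iterations.

**Lemma 1.** *There are $\mathcal O(n\log(NW))$ wide iterations. Every cut has slack at least $2\eta$ at $y^*$.*

*Proof.* We have $\ell(y^*)\le\varphi(y^*)\le\varphi(y)$, so (3.1) gives $\bar h^\top(y^*-x)\le\eta$. This proves the second claim. As $\|\bar h\|_1\le2$, the polytope $K$ always contains $y^*+[-\eta,\eta]^V$.

Khachiyan [13] proved that a cut through the center $x^\circ$ of the largest inscribed ellipsoid of a convex body multiplies $\nu$ by at most $0.845$. In a wide iteration, the new polytope $K'$ satisfies $\bar h^\top(p-x^\circ)\le4\eta$, while some $q\in K$ has $\bar h^\top(q-x^\circ)\le-99n\eta$. Shrinking $K'$ towards $q$ by the factor $1+4/(99n)$ therefore maps it into $K\cap\{p:\bar h^\top(p-x^\circ)\le0\}$. Hence

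$$\nu(K')\le0.845\,\big(1+\tfrac4{99n}\big)^n\,\nu(K)\le0.9\,\nu(K).$$

Over the whole run, $\nu$ can fall by a factor of at most $(2W/\eta)^n$. □

The next lemma turns a set that is far from tight for a greedy vector into an implication between nodes.

**Lemma 2.** *Let $g$ be the greedy vector of a given order, and put $f'(S)=f(S)-g(S)$. Let $R$ be a subset of a block $C$ with $f'(R)>0$. With $\mathcal O(\log n)$ block evaluations, we can find $v\in C\setminus R$ such that*

$$f'(S)\ge f'(R)/n\qquad\text{whenever } R\subseteq S\subseteq C\setminus\{v\}.$$

*Proof.* List $C$ as $v_1,\dots,v_k$ in the given order, and put $V_i=\{v_1,\dots,v_i\}$. The function $f'$ is submodular and nonnegative, and it vanishes on every $V_i$.

The sequence $e_i=f'(R\cup V_i)$ goes from $e_0=f'(R)$ to $e_k=0$. Bisect the index range, always keeping a half with the larger average decrease. This finds $i$ with $e_{i-1}-e_i\ge e_0/n$. In particular $v_i\notin R$.

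Take $v=v_i$. For $S$ as in the statement,

$$f'(S)\ \ge\ f'(S\cup V_{i-1})\ \ge\ f'(S\cup V_{i-1})-f'(S\cup V_i)\ \ge\ e_{i-1}-e_i.$$

The first inequality uses submodularity, $f'(V_{i-1})=0$ and $f'\ge0$. The last one compares the marginal values of $v_i$ at $R\cup V_{i-1}$ and at the larger set $S\cup V_{i-1}$. □

**Lemma 3.** *In a thin iteration, we can add constraints satisfied by $y^*$ that lower the dimension of $P$. Over all thin iterations, this takes $\mathcal O(n^2\log n)$ block evaluations.*

*Proof.* **A certificate.** Give index $0$ to the current iteration and indices $s\ge1$ to the earlier wide ones. A basic optimal dual solution of the LP in Step 4 gives an identity in $p$:

$$\bar h_0^\top(p-x_0)+\omega=\sum_{s\ge1}\mu_s\big(3\eta-\bar h_s^\top(p-x_s)\big)+\beta(p).\tag{3.2}$$

Here $\mu_s\ge0$, at most $n$ of the $\mu_s$ are nonzero, and $\beta$ is a nonnegative combination of the slacks $2W\pm p_v$.

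At $p=y^*$ the left side is at most $\eta+\omega\le101n\eta$, and all terms on the right are nonnegative. With Lemma 1, this gives

$$\omega\ge-\eta,\qquad \sum_{s\ge1}\mu_s\le51n,\qquad \beta(y^*)\le101n\eta.$$

On $[0,W]^V$ each slack $2W\pm p_v$ lies between $W$ and $3W$, so $0\le\beta\le303n\eta$ there. Put $\mu_0=1$. On this cube, (3.2) yields

$$\Big|\sum_{s\ge0}\mu_s\bar h_s^\top(p-x_s)\Big|\le457n\eta.$$

Put $\lambda_s=\mu_s/\alpha_s$ and $\Lambda=\sum_{s\ge0}\lambda_s$. Applying (3.1) to each term adds an error of at most $52n\eta$. Every point of $P$ can be moved into $[0,W]^V$ by adding a constant. Thus

$$\Big|\sum_{s\ge0}\lambda_s\big(\ell_s(p)-\varphi(y_s)\big)\Big|\le\varepsilon\qquad\forall p\in P.\tag{3.3}$$

Define $G=\sum_s\lambda_s(\varphi-\ell_s)\ge0$. Since $\varphi(y^*)\le\varphi(y_s)$ for all $s$, (3.3) implies $G(y^*)\le\varepsilon$.

Let $F(S)=\sum_s\lambda_s(f(S)-g_s(S))$ and $\bar\xi=\sum_s\lambda_s\xi_s$. The function $F$ is nonnegative and submodular, splits over $\mathcal P$, and vanishes on $\emptyset$ and $V$. By (2.4), writing $t^\pm=\max(\pm t,0)$,

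$$G(p)=\int F(\{v:p_v>\theta\})\,d\theta+\sum_a\Big[(\Lambda c_a-\bar\xi_a)\,t_a(p)^++(\bar\xi_a-\Lambda b_a)\,t_a(p)^-\Big].\tag{3.4}$$

All terms are nonnegative. We now add constraints until $G$ is small on the whole of $P$.

**Constraints from arcs.** Each $t_a(y^*)$ is an integer and $G(y^*)\le\varepsilon$. So if $\Lambda c_a-\bar\xi_a>\varepsilon$, we may add $t_a(p)\le0$. If $\bar\xi_a-\Lambda b_a>\varepsilon$, we may add $t_a(p)\ge0$.

After these additions, the term of each arc is $\varepsilon$-Lipschitz in $t_a$ on the values allowed by $P$. Since $|t_a(p)-t_a(y^*)|\le2W$, the sum in (3.4) is at most $\varepsilon+2mW\varepsilon$ on $P$.

**Constraints from the function.** For a node $u$ in block $C$, let

$$R(u)=\{v\in C:\ p_v\ge p_u\ \text{for all } p\in P\}.$$

Suppose that $F(R(u))>2n^2\varepsilon$. At most $n+1$ of the $\lambda_s$ are nonzero, so some $s$ has

$$\lambda_s\big(f(R(u))-g_s(R(u))\big)>n\varepsilon.$$

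Lemma 2 gives $v\in C\setminus R(u)$ such that $F(S)>\varepsilon$ whenever $R(u)\subseteq S\subseteq C\setminus\{v\}$.

Consider $S=\{v'\in C:y^*_{v'}\ge y^*_u\}$, which contains $R(u)$. Since $y^*$ is integer and $G(y^*)\le\varepsilon$, (3.4) gives $F(S)\le\varepsilon$. Therefore $v\in S$, and we add the constraint $p_u-p_v\le0$.

Repeat until $F(R(u))\le2n^2\varepsilon$ for all $u$. For $p\in P$, each set $\{v:p_v>\theta\}$ is a union of at most $n$ sets $R(u)$. A nonnegative submodular function is subadditive, so the integral in (3.4) is now at most $2n^3W\varepsilon$. Altogether,

$$0\le G\le\varepsilon_1:=3N^3W\varepsilon\qquad\text{on }P.\tag{3.5}$$

**The dimension has dropped.** By (3.3) and (3.5), the values of $\Lambda\varphi$ on $P$ differ by at most $2\varepsilon+\varepsilon_1$. Moreover, $1/\alpha_0=\lambda_0\le\Lambda$ and $0\le(\varphi-\ell_0)/\alpha_0\le G$. Hence the values of $\ell_0/\alpha_0$ on $P$ differ by at most

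$$2\varepsilon+2\varepsilon_1<1/n.\tag{3.6}$$

Suppose that the affine hull of $P$ is still $H$. Choose $p\in P$ whose fractional parts differ between different classes. The points $\lfloor p+\theta\mathbf 1_V\rfloor$ all lie in $P$. As $\theta$ goes from $0$ to $1$, each class rises by one, and no two classes rise together. When the class of a representative $r$ rises, $\ell_0/\alpha_0$ changes by $(h_0)_r/\|h_0\|_1$. One of these changes has absolute value at least $1/n$, which contradicts (3.6).

**Cost.** The sets $R(u)$ only grow during the run, so they change at most $n^2$ times in total. We evaluate $f(R(u))$ initially and after each change. Every use of Lemma 2 enlarges one of these sets and costs $\mathcal O(\log n)$ block evaluations. □

*Proof of Theorem 1.* By Lemmas 1 and 3, there are $\mathcal O(n\log(NW))$ iterations, each computing one greedy vector. Adding the evaluations of Lemma 3 gives the stated count.

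The polytope $K$ has encoding length $\operatorname{poly}(N,\log W)$, independently of $f$, $b$ and $c$. So the LP of Step 4 is solved exactly within the stated number of operations. Each entry of $\bar h$ is found by bisection.

For Step 1, an inscribed ellipsoid of volume at least $(1-\zeta)\nu(K)$ can be computed in time polynomial in the encoding length and $\log(1/\zeta)$ [14]. Its center approximates the true one, as we now check. Normalize the largest ellipsoid to the unit ball, and let the computed one have center $\bar x$ and positive definite shape matrix $M$. The average of the two ellipsoids lies in $K$, so $\det((I+M)/2)\le1$. With $\det M\ge1-\zeta$, this forces all eigenvalues of $M$ to be $1\pm\mathcal O(\sqrt\zeta)$. Thus $u^\top\bar x\le\mathcal O(\sqrt\zeta)$ at every contact point $u$ of the unit ball with the boundary of $K$. By John's theorem, the convex hull of these points contains the ball of radius $1/n$, so $\|\bar x\|_2=\mathcal O(n\sqrt\zeta)$. It suffices to take $\zeta=1/\operatorname{poly}(NW)$. □

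### 3.2 Arbitrary Costs

We now reduce arbitrary costs to $\mathcal O(n\log N)$ applications of Theorem 1 with $W=\mathcal O(n^4)$. A nonempty set $T\subsetneq V$ has *gap* $\min_{T}x-\max_{V\setminus T}x$ in a vector $x$.

**Lemma 4.** *If $T$ has gap at least $\gamma\ge0$ in $p-q$, then*

$$\varphi(p-\gamma\mathbf 1_T)+\varphi(q+\gamma\mathbf 1_T)\le\varphi(p)+\varphi(q).$$

*Proof.* By (2.4) and the convexity of the $\kappa_a$, the function $\varphi$ is submodular on the lattice $\mathbb R^V$. Hence $J(q)=\varphi(q+\gamma\mathbf 1_T)-\varphi(q)$ does not decrease when coordinates outside $T$ are lowered. Since also $J(q)=\varphi(q-\gamma\mathbf 1_{V\setminus T})-\varphi(q)$, it does not decrease when coordinates in $T$ are raised. The point $p-\gamma\mathbf 1_T$ is obtained from $q$ by such moves and the addition of a constant. So $J(p-\gamma\mathbf 1_T)\ge J(q)$. □

Suppose that $f$ splits over $\mathcal P$, and let $p^\circ$ be constant on each block. Every $z\in B(f)$ has $z(C)=f(C)$ on each block, so

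$$\hat f(p^\circ+x)=\hat f(p^\circ)+\hat f(x).\tag{3.7}$$

Let $D$ be the minimum of $\operatorname{rng}(p-p^\circ)$ over all minimizers $p$ of $\varphi$.

For $\delta>0$, a *grid minimizer* is a minimizer of $\varphi$ on $p^\circ+\delta\mathbb Z^V$. Finding one is a problem with integer costs. Write $-t_a(p^\circ)/\delta=k_a+\theta_a$, with $k_a\in\mathbb Z$ and $0\le\theta_a<1$, and define

$$\psi(x)=\hat f(x)+\sum_{a=(u,v)}\big[(1-\theta_a)\kappa_a(x_u-x_v-k_a)+\theta_a\kappa_a(x_u-x_v-k_a-1)\big].$$

This has the form (2.3) with $2m$ arcs. For integer $x$, (3.7) gives $\varphi(p^\circ+\delta x)=\hat f(p^\circ)+\delta\psi(x)$. By (2.5), the polyhedral function $\psi$ is bounded below and has an integer minimizer. So grid minimizers exist.

**Lemma 5.**

*(a) If $D>0$, some arc satisfies $D/(n-1)\le|t_a(p^\circ)|\le D$.*

*(b) For each minimizer $p$ there is a grid minimizer $q$ with $\operatorname{rng}(p-q)\le(n-1)\delta$. For each grid minimizer $q$ there is such a minimizer $p$.*

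*(c) Suppose that $p^\circ$ minimizes $\varphi$ among the vectors constant on each block. If some minimizer has range at most $s$ within every block, then $D\le(n-1)s$.*

*Proof.* (a) Let $p$ attain $D$. Some $T$ has gap at least $D/(n-1)$ in $x=p-p^\circ$. By (3.7), $\hat f(p+\gamma\mathbf 1_T)$ is affine in $\gamma$ near $0$.

Suppose that no arc between $T$ and $V\setminus T$ has $t_a(p)=0$. Then $\varphi(p+\gamma\mathbf 1_T)$ is also affine near $0$, and hence constant there. A small negative $\gamma$ contradicts the choice of $p$. So some such arc $a=(u,v)$ has $t_a(p)=0$, and $|t_a(p^\circ)|=|x_u-x_v|$ lies in the stated interval.

(b) Take a minimizer $p$ and a grid minimizer $q$. If some $T$ has gap at least $\delta$ in $p-q$, Lemma 4 shows that $p-\delta\mathbf 1_T$ is a minimizer and $q+\delta\mathbf 1_T$ is a grid minimizer. Replacing either one of the two points lowers $\operatorname{rng}(p-q)$ by $\delta$. Keep the prescribed point fixed and repeat until all gaps are below $\delta$.

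(c) Let $p$ be such a minimizer. A set $T$ with gap $\gamma>s$ in $p-p^\circ$ is a union of blocks, so $\varphi(p^\circ+\gamma\mathbf 1_T)\ge\varphi(p^\circ)$. By Lemma 4, $p-\gamma\mathbf 1_T$ is a minimizer, and it has the same range within each block. Closing all gaps larger than $s$ in this way gives the claim. □

With $p^\circ=0$, part (a) shows that Theorem 1 applies with $W=nd_{\max}$ when the costs are integers of absolute value at most $d_{\max}\ge1$. This gives the count $\mathcal O(n^2\log(Nd_{\max}))$ announced in the abstract.

**Lemma 6.** *Suppose that $f$ splits over $\mathcal P$. With $\mathcal O(n^2\log^2N)$ block evaluations and $\operatorname{poly}(N)$ operations, we can find either a minimizer of $\varphi$, or a block $C$ and a nonempty $U\subsetneq C$ such that some minimizer has $p_u\ge p_v$ for all $u\in U$ and $v\in C\setminus U$.*

*Proof.* On vectors constant on each block, $\hat f$ is linear. Minimizing $\varphi$ over these vectors is therefore the dual of an ordinary minimum-cost flow problem. Solve it in strongly polynomial time [18, 20], and call the solution $p^\circ$.

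Let $\sigma_1<\dots<\sigma_k$ be the distinct positive values of $|t_a(p^\circ)|$. If there are none, then $D=0$ by Lemma 5(a), and we return $p^\circ$.

**Testing a scale $\sigma$.** Put $\delta=\sigma/n^3$ and $W=n^4$. Using Theorem 1, minimize $\psi$ subject to $\operatorname{rng}(x)\le W$, and then subject to $\operatorname{rng}(x)\le W+1$. The constraints are imposed by $\mathcal O(n^2)$ arcs, with the bounds on $z_v$ that give $L$ computed within the blocks. The test *succeeds* if the two minima are equal.

No large number has to be rounded. If $|t_a(p^\circ)|/\delta>W+1$, we first truncate this ratio to $W+1$. This changes $\psi$ by a constant on both regions.

If the test succeeds, the first solution is a local, and hence global, minimizer of the convex function $\psi$. It thus gives a grid minimizer. Conversely, suppose that $D\le(n-1)\sigma$. By Lemma 5(b), some grid minimizer $q$ has

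$$\operatorname{rng}(q-p^\circ)\le(n-1)(\sigma+\delta)\le W\delta,$$

so the test succeeds.

**Finding the scale.** By Lemma 5(a), the test succeeds at $\sigma_k$. Bisection, which keeps a successful upper end and a failed or absent lower end, takes $\mathcal O(\log N)$ tests. It finds $j$ such that the test succeeds at $\sigma_j$, and either $j=1$ or the test fails at $\sigma_{j-1}$.

We claim that

$$D=0\quad\text{or}\quad D\ge\sigma_j.\tag{3.8}$$

If $D>0$, Lemma 5(a) gives $i$ with $\sigma_i\le D\le(n-1)\sigma_i$. All tests from index $i$ upwards succeed. Hence $j\le i$, which proves (3.8).

**Splitting a block.** Let $q$ be the grid minimizer found at $\sigma_j$, with $\delta=\sigma_j/n^3$. By Lemma 5(b), some minimizer $p$ has $\operatorname{rng}(p-q)\le(n-1)\delta$. Sort each block by $q$.

If two consecutive values in a block differ by at least $n\delta$, return the part $U$ of that block above this gap. The minimizer $p$ has the required property.

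Otherwise $p$ has range less than $n^2\delta$ within every block. Lemma 5(c) gives $D<n^3\delta=\sigma_j$. By (3.8), $D=0$, and we return $p^\circ$. □

**Theorem 2.** *For every feasible instance as in Section 2.2, a deterministic algorithm finds an optimal potential with $\mathcal O(n^3\log^2N)$ evaluations of $f$ and $\operatorname{poly}(N)$ operations. For rational data, all intermediate numbers have polynomial size.*

*Proof.* Maintain an ordered partition $\mathcal P$ that is respected by some minimizer of $\varphi$, starting from $\mathcal P=(V)$.

Form a new instance by replacing $f$ with $f_{\mathcal P}$ and adding $\mathcal O(n^2)$ arcs that force $p$ to respect $\mathcal P$. Its minimizers are exactly the minimizers of $\varphi$ that respect $\mathcal P$. Apply Lemma 6 to this instance.

If the lemma returns a minimizer, stop. Otherwise replace $C$ by the consecutive blocks $U$ and $C\setminus U$, which preserves the invariant. There are at most $n-1$ splits, so Lemma 6 is applied at most $n$ times.

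Only the partition passes from one application to the next. Within Theorem 1, the points $x$ and the cuts are short rationals, and the certificates are used only to choose constraints for $P$. The sizes of the numbers therefore do not compound. □

### 3.3 Optimal Flows, Dual Prices and Sensitivity Analysis

**Theorem 3.** *Given an optimal potential of a feasible instance, an optimal flow can be found with $\mathcal O(n^3\log N)$ further evaluations and $\operatorname{poly}(N)$ operations.*

*Proof.* Let $p$ be optimal, and let $\mathcal P$ group the nodes by decreasing values of $p$. Fix $\xi_a=c_a$ where $t_a(p)>0$, and $\xi_a=b_a$ where $t_a(p)<0$. By complementary slackness, the optimal flows are exactly the feasible flows for these bounds and the function $f_{\mathcal P}$.

Create a copy $v'$ of each node and move all arcs to the copies. Each copy is a singleton block of value zero. Add arcs $(v',v)$ with bounds $[-L,L]$. The flow on $(v',v)$ then equals the net inflow $z_v$ of the original flow.

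Process the nodes $v$ one at a time. Give $(v',v)$ cost $1$ and all other arcs cost $0$. Theorem 1 with $W=2n$ yields the optimal value, and hence the least feasible value of $z_v$. Set both bounds of $(v',v)$ to that value, which preserves feasibility.

After $n$ rounds, $z$ is known, and an ordinary feasible flow computation gives $\xi$. Each $z_v$ is an integer combination of polynomially many bounds and function values, and $|z_v|\le L$. So it has polynomial size for rational data. □

The same device gives a sensitivity analysis. Put cost $1$ or $-1$ on one arc of the instance that describes the optimal flows, and cost $0$ elsewhere. Theorem 1 then returns the smallest or largest flow on that arc over all optimal solutions. For $\mathcal O(n)$ arcs, this fits within the bound of Theorem 3.

**Corollary 1.** *Let $n=|E|\ge2$. For any real-valued submodular prices $f_1,f_2$ and demands $w\ge0$, both (2.1a) and (2.1b) can be solved in strongly polynomial time with $\mathcal O(n^3\log^2n)$ evaluations. If $w$ is integer, the cover found is integer. In that case, an optimal integer cover can also be found with $\mathcal O(n^2\log(n+w_{\max}))$ evaluations and $\operatorname{poly}(n,\log(1+w_{\max}))$ operations, where $w_{\max}=\max_ew_e$.*

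*Proof.* Let $V=E\cup E'\cup\{o\}$, where $E'$ is a copy of $E$. Define

$$f(S)=f_1(S\cap E)+f_2(\{e:e'\notin S\})-f_2(E)+|S\cap\{o\}|\,\big(f_2(E)-f_1(E)\big).$$

This function is submodular and vanishes on $\emptyset$ and $V$. Its bases are the vectors $(z^1,-z^2,f_2(E)-f_1(E))$ with $z^j\in B(f_j)$. So, with $y^1_e=p_e-p_o$ and $y^2_e=p_o-p_{e'}$, we have $\hat f(p)=\hat f_1(y^1)+\hat f_2(y^2)$.

The constraints of (2.2) become

$$p_o-p_e\le0,\qquad p_{e'}-p_o\le0,\qquad p_e-p_{e'}\le w_e.$$

Impose them by arcs. Theorem 2 solves (2.2), and rounding down gives an integer solution when $w$ is integer. In that case Theorem 1 also applies directly, with $W=2w_{\max}+1$.

For (2.1b), take an optimal flow from Theorem 3 and put $z_e=-\xi_{(e,e')}\le0$. The net inflows at $e$ and $e'$ show that $z\le z^1$ and $z\le z^2$ for some $z^j\in B(f_j)$, so $z$ is feasible. Finally, $w^\top z=-d^\top\xi=\min\varphi$, so $z$ is optimal. □

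## 4 Related Problems and Ideas

### 4.1 Strongly Polynomial Submodular Flow

Frank and Tardos [5] gave the first strongly polynomial algorithm, by replacing the costs with equivalent integers. For two prices these integers have $\mathcal O(n^3)$ bits. Fujishige, Röck and Zimmermann [6] extended Tardos' method [20] and reduced the problem to $\mathcal O(m+n^2)$ instances with small integer costs. Section 3.2 belongs to this line of work. It needs only $\mathcal O(n\log N)$ small instances, because it measures progress by splits of blocks and skips the scales at which only arcs would be fixed.

Lemma 4 is a form of the exchange property of L-convex functions, and Lemma 5(b) is their usual proximity bound [10, 17].

### 4.2 Cutting Planes and SFM

For integer data, Lee, Sidford and Wong [15] solve submodular flow with $\mathcal O(n^2\log(nd_{\max}c_{\max}))$ evaluations, where $c_{\max}$ bounds the capacities and function values. For the dual solution, Theorem 1 removes the dependence on $c_{\max}$.

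Alternating cuts with dimension reductions goes back to Grötschel, Lovász and Schrijver [7]. Jiang [11] and Jiang, Lee, Song and Zhang [12] find the equations by lattice reduction, at a cost of about $n^2$ subgradients, or $n^3$ evaluations, even for small $W$. Jiang also showed that $\mathcal O(n\log(nW))$ subgradients suffice if exponential computation is allowed. Theorem 1 attains that count for (2.3) in polynomial time.

Deducing implications between elements from an approximate certificate is an idea of Iwata, Fleischer and Fujishige [8]. Lemma 2 adapts the version used in [15]. The new step is Lemma 3, where one unproductive cut always yields an equation and $K$ is kept as it is. Ene and Nguyen [4] recently gave a faster strongly polynomial SFM algorithm that also combines cutting planes with a graph of implications. Plain SFM is the case $f_2=0$, $w=\mathbf 1_E$ of Corollary 1, and we claim no priority for that case.

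### 4.3 More Than Two Prices

Give three sellers the cut function of a graph as their price, and charge each one heavily for the terminals of the other two. With unit demands and large penalties, an optimal integer cover is a minimum three-terminal cut, which is NP-hard to find [1]. So, unless P = NP, two is the largest number of unrestricted supermodular bidders for which the auction model of [19, §4.3.1] can be solved exactly in polynomial time. For approximation with more monotone submodular costs, see Mizutani [16].

## 5 Conclusions

Feasible minimum-cost submodular flow with finite data can be solved deterministically, in strongly polynomial time, with $\mathcal O(n^3\log^2(n+m))$ evaluations. This covers weighted polymatroid intersection and multi-covering with two prices.

In our algorithm, the magnitudes of the prices have no effect on the bound for the number of evaluations. The magnitudes of the demands cost a factor of at most $\mathcal O(n\log n)$, since each scale is solved from scratch. It remains open whether greedy vectors can be reused between scales, so that a near-quadratic number of evaluations would suffice for all demands.
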